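\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\br}[1]{\langle #1\rangle}

\title{The Continuum Limit of Heat-Bath Adaptive Integration:
Violation of Balance with Two or More Order Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine what the adaptive integration method samples as its grid
spacing $1/N$ tends to zero. We treat $d$ periodic order parameters
coupled to finitely many hidden states, with heat-bath moves and
least-squares integration of the running mean force. For $d\ge2$ and
bounded diffusive times, every step satisfies detailed balance and the
bias tends uniformly to zero, yet the order parameters converge to a
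diffusion at the wrong temperature. The temperature is multiplied by
$1/(1-\kappa_d)$, where $2\kappa_d$ is P\'olya's return probability; for
$d=2$ it is doubled. We derive the exact crossover to Boltzmann sampling.
For a nonconstant free energy and runs of diverging diffusive length, the
density and the free energy are both recovered if and only if the number
of steps is much larger than $N^2$, $N^2\ln N$, or $N^d$, for $d=1$,
$d=2$, or $d\ge3$. These results follow from a corrected balance equation
that holds, in the same setting, for every bounded rule that updates the
force estimate only at the current grid point.
\end{abstract}

\section{Introduction}
\label{sec:intro}

An adaptive Monte Carlo method learns a biasing potential from its own
trajectory, and is therefore a Markov chain of infinite order. Earl and
Deem \cite{ED} justified such methods by an argument of asymptotic
balance. The bias changes little in one relaxation time, and each step
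satisfies balance for the current bias. New samples should then follow
the equilibrium $\rho^*[\rho]$ determined by the density $\rho$ observed so
far, which gives
\begin{equation}\label{ED}
 \frac{d\rho}{d\ln t}=\rho^*[\rho]-\rho .
\end{equation}
They concluded that the adaptive integration method \cite{FSR} converges.
Their argument is made on a fixed finite space, and they leave the
existence of the limit of vanishing grid spacing as a belief. Their
example has one order parameter, but their reasoning does not depend on
that number. We show that the continuum limit does depend on it.

Equation \eqref{ED} is the limiting equation in the theory of
self-interacting processes \cite{BLR}. For the closely related adaptive
biasing force method \cite{DP}, convergence is known in the limit of
infinitely many replicas \cite{LRS,AL}. The results closest to ours are
those of Bena\"im, Br\'ehier, and Monmarch\'e \cite{BBM} and of Ehrlacher,
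Leli\`evre, and Monmarch\'e \cite{ELM}, who treat a single trajectory. They
smooth the force with a kernel and let time tend to infinity at fixed
kernel width. The effect found here is invisible in that order of limits.
In practice, grids in two or three dimensions are often sparsely filled.
The standard procedure sets the force to zero in empty bins and
integrates by least squares \cite{Henin}, and its errors on sparse data
have recently been studied numerically \cite{QMH}. We know of no earlier
determination of the joint limit of fine grids and long runs.

We now define the method. A state is a pair $(z,y)$, where
$z\in\T=\mathbb R^d/\mathbb Z^d$ collects the order parameters and $y$
belongs to a finite set $S$ of hidden states. The temperature is $1$. The
energy $U(z,y)$ is smooth in $z$, and $f=\nabla_zU$. The free energy and
the desired probability density are
\[
 F(z)=-\ln\sum_y e^{-U(z,y)}+\text{const},\qquad \rho^*\propto e^{-U+F}.
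\]
All free energies are normalized to have mean zero. The hidden state
moves according to a rate matrix $Q=Q_z$ that is irreducible, smooth in
$z$, and in detailed balance with $e^{-U(z,\cdot)}$.

Let $\Lambda=N^{-1}\mathbb Z^d/\mathbb Z^d$, with $N$ large, and let
$X_k=(Z_k,Y_k)\in\Lambda\times S$ be the state after $k$ steps. Let
$\ell_k(z)$ be the number of $l\in\{1,\dots,k\}$ with $Z_l=z$. Let $a_k(z)$
be the mean of $f(X_l)$ over these $l$, and $0$ if there are none. The bias
$\hat F_k$ minimizes
\begin{equation}\label{lsq}
 \sum_{z\in\Lambda}\sum_{i=1}^d\Big(N\big[\hat F(z+\tfrac{e_i}N)-\hat F(z)\big]
 -\tfrac12\big[a_k^i(z)+a_k^i(z+\tfrac{e_i}N)\big]\Big)^2 .
\end{equation}
For $d=1$ this is thermodynamic integration by the trapezoid rule, with
the closing error spread evenly around the circle. Put $V_k=U-\hat F_k$ and
$h=1/(8dN^2)$. Given the past, the chain moves from $(z,y)$
\begin{equation}\label{step}
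\begin{array}{ll}
 \text{to }(z',y),\ z'\text{ a neighbor of }z, &
 \text{with probability }\dfrac1{4d}\,\dfrac1{1+e^{V_k(z',y)-V_k(z,y)}},\\[3mm]
 \text{to }(z,y'),\ y'\ne y, & \text{with probability } hQ_z(y,y'),
\end{array}
\end{equation}
and otherwise stays where it is. Every step satisfies detailed balance
for $e^{-V_k}$. A run of $M$ steps has diffusive length $T=Mh$ and simulated
density $\hat\rho_M=M^{-1}\sum_{k=1}^M\delta_{X_k}$.

The relevant time scale is
\[
 H_N=\sum_{q\in2\pi\Lambda}\frac1{1+N^2\omega(q)},\qquad
 \omega(q)=\sum_{i=1}^d2(1-\cos q_i).
\]
For $d\ge2$, let $2\kappa_d$ be the probability that simple random walk on
$\mathbb Z^d$ returns to its starting point. Thus $\kappa_2=1/2$ and
$\kappa_3\approx0.170$. The scale $H_N$ is of order one for $d=1$, and
\[
 H_N\sim\frac{\ln N}{2\pi}\quad(d=2),\qquad
 H_N\sim\frac{N^{d-2}}{2d(1-2\kappa_d)}\quad(d\ge3).
\]

For a H\"older continuous drift $v(z,y)$, let $\Pi(v)$ be the stationary
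probability density of the generator
$\mathcal A_v=\Delta+v\cdot\nabla+Q$ on $\T\times S$. For a function
$\nu(z,y)$, put
\[
 n=\sum_y\nu,\qquad J=\sum_y\nu f,\qquad
 \theta(n)=\int_0^1e^{-rn}\,dr=\frac{1-e^{-n}}n,
\]
\begin{equation}\label{drift}
 F[\nu]=\Delta^{-1}\dv\big(\theta(n)J\big),\qquad
 v[\nu]=\nabla F[\nu]-f+\kappa_d\big(\theta(n)f+\theta'(n)J\big).
\end{equation}
For $d\ge2$, the equation that replaces \eqref{ED} is
\begin{equation}\label{flow}
 \frac{d\nu_u}{du}=\Pi\big(v[\nu_u]\big),\qquad \nu_0=0 .
\end{equation}
We shall see that it has a unique solution in $C^{1/2}$ for all $u\ge0$.
Set $F_u=F[\nu_u]$ and $\rho_u=\nu_u/u$, with
$\rho_0=\Pi(-(1-\kappa_d)f)$.

\begin{theorem}\label{main}
Consider the algorithm just defined, and let $N\to\infty$. In (b) and (c)
the initial state is arbitrary, and convergence is in probability, weakly
for densities and uniformly on the grid for free energies.
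\begin{enumerate}
\item[(a)] Let $d\ge2$ and $X_0\to x_0$. On bounded intervals of $t$, the
bias $\hat F_{\lfloor t/h\rfloor}$ tends uniformly to zero in probability,
and $X_{\lfloor t/h\rfloor}$ converges in law to the Markov process started
at $x_0$ with generator
\[
 \Delta-(1-\kappa_d)\nabla_zU\cdot\nabla+Q .
\]
\item[(b)] Let $d\ge2$, $T\to\infty$, and $T/H_N\to u\in[0,\infty)$. Then
$(\hat\rho_M,\hat F_M)\to(\rho_u,F_u)$. If $u=0$, then also
$\max_{k\le M}\|\hat F_k\|_\infty\to0$. As $u\to\infty$,
\[
 \|F_u-F\|_\infty=O(u^{-1}\ln u),\qquad
 \|\rho_u-\rho^*\|_\infty=O(u^{-1}\ln^2u).
\]
\item[(c)] Let $d\ge1$ and $T/H_N\to\infty$. Then
$(\hat\rho_M,\hat F_M)\to(\rho^*,F)$.
\item[(d)] If $F$ is not constant and $T\to\infty$, the condition
$T/H_N\to\infty$ is also necessary for the conclusion of (c).
\end{enumerate}
\end{theorem}

With one order parameter, $N$ and $T$ may thus tend to infinity at any
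relative rate, and the conclusion of Earl and Deem holds in the continuum.
With two or more, balance fails in the limit. For example, take $d=2$, a
single hidden state, and $1\ll T\ll\ln N$. Every step of the run is
reversible for a distribution that converges uniformly to the Boltzmann
distribution $e^{-U}$, and the run lasts arbitrarily many relaxation
times. The simulated density nevertheless converges to a multiple of
$e^{-U/2}$.

Section \ref{sec:theory} derives the balance equation for a general class
of update rules. Section \ref{sec:application} solves it for adaptive
integration and proves Theorem \ref{main}. Section \ref{sec:discussion}
interprets the result and states its limits.

\section{Theory}
\label{sec:theory}

A \emph{table} is an adapted sequence $g_k$ of functions on $\Lambda$,
bounded by a constant independent of $k$ and $N$, such that
$\delta g_k=g_k-g_{k-1}$ vanishes except at $Z_k$. A \emph{local scheme} is a
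chain \eqref{lsq}--\eqref{step} in which $a_k$ is an arbitrary
$\mathbb R^d$-valued table. The initial table is arbitrary, and each new
entry may depend on the whole past. Running means, ramped means, and means
that discount earlier visits to a site all give local schemes.

We use a resolvent as a corrector, an idea that goes back to Zvonkin
\cite{Zv} and to Kipnis and Varadhan \cite{KV}. The difficulty is that the
corrector itself changes with the table, by an amount that is not
negligible. The key observation is that, after a suitable multiple of
$a_k$ is subtracted from the biasing force, this change cancels to leading
order at the position of the walker.

\paragraph{Lattice estimates.}
For $e\in\{\pm e_1,\dots,\pm e_d\}$ let $D_eg(z)=N[g(z+e/N)-g(z)]$. Let
$\nabla_N$ have components $(D_{e_i}-D_{-e_i})/2$, and let
$\Delta_N=N\sum_eD_e$. Norms $\|\cdot\|_r$, the inner product
$(\cdot,\cdot)$, and convolution kernels on $\Lambda$ refer to the uniform
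probability measure. We identify a convolution operator with its kernel.
Write $\br x=|x|+1/N$, fix $p=16d$ and its conjugate exponent $p'$, and put
\[
 \|\psi\|_*=\|\psi\|_\infty+\max_e\|D_e\psi\|_{C^{1/4}(\Lambda)} .
\]
For functions that also depend on $y$, we take the maximum over $y$.

The kernel $P_t$ of $e^{t\Delta_N}$ satisfies, for $0\le j\le3$,
\[
 |D^jP_t(x)|\le C(\sqrt t+\br x)^{-d-j}\quad(t\le1),\qquad
 |D^j(P_t-1)|\le Ce^{-t}\quad(t\ge1).
\]
The first of these standard bounds follows by integrating by parts in the
Fourier representation on $\mathbb Z^d$ and periodizing. The second follows
from the Fourier series. For $\lambda\ge1$ let
$G=(\lambda-\Delta_N)^{-1}=\int_0^\infty e^{-\lambda t}P_t\,dt$. Integration
in $t$ gives
\begin{align}
 |D^jG(x)|&\le C\lambda^{-1/4}\br x^{3/2-d-j} &&(j=1,2),\label{G1}\\
 \|Gg\|_\infty&\le C_r\lambda^{-1+d/(2r)}\|g\|_r &&(r\ge1,\ r>d/2).\label{G2}
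\end{align}
By \eqref{G1}, the difference $|DG(x)-DG(x')|$ is at most
$C\lambda^{-1/4}|x-x'|^{1/4}(\br x^{1/4-d}+\br{x'}^{1/4-d})$. Since
$\br x^{1/4-d}$ is bounded in $L^{p'}$,
\begin{equation}\label{G3}
 \|DG\|_{p'}\le C\lambda^{-1/4},\qquad \|Gg\|_*\le C\lambda^{-1/4}\|g\|_p .
\end{equation}

The operators $D_eD_{e'}\Delta_N^{-1}$ have bounded symbols. Their kernels
are $O(\br x^{-d})$, with first differences $O(\br x^{-d-1})$. Their norms on
$L^\infty$ are therefore $O(\ln N)$. By the Calder\'on--Zygmund theorem
\cite{CW}, their norms on $L^r$, $1<r<\infty$, are bounded uniformly in $N$.
The normal equation of \eqref{lsq} is $\Delta_N\hat F_k=\nabla_N\cdot a_k$, so
\begin{equation}\label{DF}
 \|D\hat F_k\|_p\le C\|a_k\|_p,\qquad \|D\hat F_k\|_\infty\le C\ln N .
\end{equation}

Let $K$ be the operator with matrix symbol $\sin q_i\sin q_j/\omega(q)$ for
$q\ne0$. At $q=0$ we give it the symbol $0$ if $d\ge2$ and $1$ if $d=1$. For
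$d=1$ it is the three-point average with weights $\frac14,\frac12,\frac14$.
In all cases
\begin{equation}\label{Ka}
 \nabla_N\hat F_k=Ka_k-\mathbf 1_{d=1}\,(a_k,1).
\end{equation}
The transition matrix \eqref{step} is $I+h\mathcal L_k$, where
\begin{align}
 \mathcal L_k\psi&=N\sum_e\Big(1-\tanh\frac{D_eV_k}{2N}\Big)D_e\psi+Q\psi\notag\\
 &=\Delta_N\psi+(\nabla_N\hat F_k-f)\cdot\nabla_N\psi+Q\psi
 +O(N^{-1/4}\ln N)\|\psi\|_* .\label{gen}
\end{align}
Here we used \eqref{DF} and the bound
$|D_e\psi+D_{-e}\psi|\le N^{-1/4}\|\psi\|_*$.

\begin{lemma}\label{kappa}
There is a number $\kappa\in[0,1]$, depending on $N$ and $\lambda$, such that
the kernel of $G(K-\kappa)$ vanishes at the origin. For fixed $\lambda$ and
$N\to\infty$ we have $\kappa\to\kappa_d$, where we set $\kappa_1=1$. If $d\ge2$,
then also $G(0)/H_N\to1$.
\end{lemma}

\begin{proof}
By reflection and permutation symmetry, $(GK)(0)=\kappa G(0)I$, where
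$\kappa$ is the average of the symbol of $d^{-1}\operatorname{tr}K$ with
weights $1/(\lambda+N^2\omega(q))$. The weights sum to $G(0)$.

For $d=2$ this sum is asymptotic to $(\ln N)/(2\pi)$, and for $d=1$ it is at
least $1/\lambda$. In both cases the weight outside any neighborhood of
$q=0$ is relatively negligible. As $\sum_i\sin^2q_i/\omega(q)\to1$ when
$q\to0$, we obtain $\kappa\to1/d$.

For $d\ge3$ the sums are Riemann sums of convergent integrals over
$[-\pi,\pi]^d$. Thus $N^{2-d}G(0)\to(2\pi)^{-d}\int\omega^{-1}$ for every
$\lambda$, and
\[
 \kappa\to\frac{\int\omega^{-2}\sin^2q_1\,dq}{\int\omega^{-1}dq}
 =\frac12\,\frac{\int\omega^{-1}\cos q_1\,dq}{\int\omega^{-1}dq},
\]
by integration by parts in $q_1$. The last ratio is the Green function of
simple random walk at $e_1$ divided by its value at $0$. This is the
probability of hitting $0$ from $e_1$, which is the return probability.
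\end{proof}

\paragraph{The averaging estimate.}
Put $c_k=(K-\kappa)a_k$. Then $\|c_k\|_p\le C$. Because $\delta a_k$ is
supported at $Z_k$,
\begin{equation}\label{cancel}
 |\delta c_k(x)|\le CN^{-d}\br{x-Z_k}^{-d},\qquad (G\,\delta c_k)(Z_k)=0 .
\end{equation}
A table $g$ satisfies the same inequality, but
\begin{equation}\label{table}
 (G\,\delta g_k)(Z_k)=N^{-d}G(0)\,\delta g_k(Z_k).
\end{equation}
For a smooth function $\varphi$ on $[0,1]\times\T\times S$ we write
$\varphi_k=\varphi(k/M,\cdot,\cdot)$.

\begin{lemma}\label{key}
Consider a local scheme with $T\ge1$. Let $g$ be a scalar table or a
component of $c$. For $\lambda\ge\lambda_0$,
\begin{equation}\label{avg}
 \max_{m\le M}\Big|\frac1M\sum_{k=1}^m\Big[\varphi_kg_k-\lambda G(\varphi_kg_k)
 -\frac1h\,\varphi_k\,G\delta g_k\Big](X_k)\Big|\le C\lambda^{-1/16}+\zeta,
\end{equation}
where $\zeta\ge0$ is random and $\E\zeta^2\le C\lambda^{-1/2}/T$. The constants
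depend only on $d$, $U$, $Q$, $\varphi$, and the bounds on the tables. If
$\varphi=\varphi(z)$, then for all $l<m\le M$,
\begin{equation}\label{krylov}
 \Big|\frac1M\sum_{k=l+1}^m\varphi(Z_k)\Big|
 \le C'\|\varphi\|_p\Big(\frac{m-l}M+\frac1T\Big)+\zeta',
\end{equation}
where $\E\zeta'^2\le C/T$ and $C'$ does not depend on $\varphi$.
\end{lemma}

\begin{proof}
Suppose first that $d\ge2$, and let $B_k=c_k\cdot\nabla_N$. By the
inequalities of H\"older and Young and by \eqref{G3}, the norm of $B_kG$ on
$L^r$, $1\le r\le p$, is at most $C\lambda^{-1/4}$. Choose $\lambda_0$ so that
this is at most $1/2$. Then
\[
 R_k=(\lambda-\Delta_N-B_k)^{-1}=G(I-B_kG)^{-1}=G+R_kB_kG
\]
exists. It obeys \eqref{G2} for $r\le p$, and it obeys the second bound in
\eqref{G3}. Define $\psi_k=R_k(\varphi_kg_k)$, with $y$ as a parameter. Then
$\|\psi_k\|_*\le C\lambda^{-1/4}$.

We first compute the effect of a move. The field
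$\nabla_N\hat F_k-f-c_k=\kappa a_k-f$ is bounded, so \eqref{gen} gives
$\mathcal L_k\psi_k=\lambda\psi_k-\varphi_kg_k+O(\lambda^{-1/4})$. Moreover
$\lambda\psi_k=\lambda G(\varphi_kg_k)+\lambda GB_k\psi_k$, and by \eqref{G2} the
last term is $O(\lambda^{1/32-1/4})$. Hence
\begin{equation}\label{move}
 \mathcal L_k\psi_k=\lambda G(\varphi_kg_k)-\varphi_kg_k+O(\lambda^{-1/16}).
\end{equation}

We next compute the effect of an update. Fix $y=Y_k$ and put
$w=\nabla_N\psi_{k-1}$. Subtracting the equations for $\psi_k$ and
$\psi_{k-1}$ gives
\[
 \psi_k-\psi_{k-1}=R_k\big[\varphi_k\,\delta g_k+w\cdot\delta c_k\big]
 +R_k\big[(\varphi_k-\varphi_{k-1})g_{k-1}\big].
\]
The last term is $O(\lambda^{-1/4}/M)$, and $1/M\le h$. Write the first
bracket as $\xi_1+\xi_2$, where
\[
 \xi_1=\varphi_k(X_k)\,\delta g_k+w(Z_k)\cdot\delta c_k .
\]
Define $r>1$ by $d/r=15/8$. Then $R_k$ maps $L^r$ to $L^\infty$ with norm at
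most $C\lambda^{-1/16}$. Since $\varphi_k$ and $w$ are bounded in $C^{1/4}$, and
$N\br x\ge1$,
\[
 |\xi_2(x)|\le CN^{-d}\br{x-Z_k}^{1/4-d}\le CN^{-2}\br{x-Z_k}^{-7/4}.
\]
As $7/4<d/r$, this gives $\|\xi_2\|_r\le CN^{-2}$.

The function $\xi_1$ is a bounded linear combination of the indicator
$\mathbf 1_{Z_k}$ and the functions $K_{ij}\mathbf 1_{Z_k}$. Let
$1/r_1=1/r-1/p$, so that $d/r_1=29/16>3/2$. The operator $K$ is bounded on
$L^{r_1}$ and commutes with $\nabla_NG$. By \eqref{G1}, therefore,
\[
 \|B_kG\xi_1\|_r\le C\|\nabla_NG\mathbf 1_{Z_k}\|_{r_1}
 \le CN^{-2}\big\|\br{\cdot}^{-3/2}\big\|_{r_1}\le CN^{-2}.
\]
Now $R_k(\xi_1+\xi_2)=G\xi_1+R_k(B_kG\xi_1+\xi_2)$. By \eqref{cancel}, the term
containing $w(Z_k)$ does not contribute to $G\xi_1(Z_k)$. Hence
\begin{equation}\label{update}
 (\psi_k-\psi_{k-1})(X_k)=\varphi_k(X_k)\,(G\delta g_k)(Z_k)+O(h\lambda^{-1/16}).
\end{equation}

If $d=1$, take $B_k=0$ and $R_k=G$. The whole drift is bounded, by
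\eqref{Ka}, so \eqref{move} holds. The terms containing $w$ are absent, and
$\xi_2$ is $O(1/N)$ and supported on two sites. Thus
$\|\xi_2\|_1\le CN^{-2}$, and \eqref{G2} with $r=1$ gives \eqref{update}.

In either case, sum over $k$ the identity
\[
 \psi_k(X_{k+1})-\psi_{k-1}(X_k)
 =h\mathcal L_k\psi_k(X_k)+(\psi_k-\psi_{k-1})(X_k)+\varepsilon_k ,
\]
which defines martingale differences $\varepsilon_k$. They satisfy
$\E\varepsilon_k^2\le Ch\,\E\|\psi_k\|_*^2\le Ch\lambda^{-1/2}$. The left side
sums to $O(\lambda^{-1/4})$. Dividing by $T$ and using \eqref{move},
\eqref{update}, and Doob's inequality gives \eqref{avg}.

For \eqref{krylov}, take $g=1$ and $\lambda=\lambda_0$, and sum from $l+1$ to
$m$. Now $\varphi_kg_k$ does not depend on $k$. Each error above is then
controlled by $\max_k\|\psi_k\|_*\le C\|\varphi\|_p$, and also
$\|\lambda G\varphi\|_\infty\le C\|\varphi\|_p$, with constants independent of
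$\varphi$.
\end{proof}

\paragraph{The balance equation.}
Consider a sequence of runs on a common probability space, and fix a
realization. Put $k(\tau)=\lceil\tau M\rceil$ for $\tau\in[0,1]$. Along a
subsequence, the measures $d\tau\,\delta_{X_{k(\tau)}}$ on $[0,1]\times\T\times S$
converge weakly to a measure $\pi=d\tau\,\pi_\tau$.

A table has two kinds of limit. Its \emph{trace} $\tilde g(\tau,z,y)$ is its
mean value as seen by the walker:
\[
 g_{k(\tau)}(Z_{k(\tau)})\,d\tau\,\delta_{X_{k(\tau)}}\to\tilde g\,\pi .
\]
Traces are bounded and exist along subsequences, by compactness. The table
has \emph{profile} $\bar g(\tau,z)$ if, for every $\tau$, the step function on
$\T$ defined by $g_{k(\tau)}$ converges weakly in $L^p$ to $\bar g(\tau,\cdot)$.

A density is \emph{stationary for} $v$ if it integrates
$\mathcal A_v\varphi$ to zero for every smooth $\varphi$. By a \emph{test
function} we mean a member of a fixed countable dense set of smooth
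functions: for each $y$, a polynomial in $\tau$ and a trigonometric
polynomial in $z$, with rational coefficients. Finally, put
$\gamma_N=H_N/(hN^d)$.

\begin{theorem}\label{general}
Consider a sequence of runs of local schemes with $N\to\infty$,
$\sum1/T<\infty$, and $T/H_N\to u\in[0,\infty]$. Fix a countable family of
tables that includes $a$. Almost surely, the following holds along every
subsequence on which $\pi$ and the traces exist.
\begin{enumerate}
\item[(i)] For almost every $\tau$, the measure $\pi_\tau$ has a density,
bounded in $L^{p'}$ uniformly in $\tau$. If $a$ has a profile $\bar a$, then
$\hat F_{k(\tau)}\to\bar F_\tau=\Delta^{-1}\dv\bar a(\tau,\cdot)$ uniformly in
$z$, and for almost every $\tau$ the density $\pi_\tau$ is stationary for
\begin{equation}\label{balance}
 v=\nabla\bar F-f+\kappa_d(\tilde a-\bar a).
\end{equation}
\item[(ii)] If $u<\infty$, which forces $d\ge2$, then along a further
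subsequence every table $g$ in the family has a profile. The weak
convergence to it is uniform in $\tau$. For every test function,
\begin{equation}\label{stein}
 \frac{\gamma_N}M\sum_{k=1}^M\varphi_k(X_k)\,\delta g_k(Z_k)
 \to\int\varphi\,(\tilde g-\bar g)\,d\pi,
\end{equation}
and the following equation holds in integrated form:
\begin{equation}\label{evol}
 \partial_\tau\bar g=u\sum_y\pi\,(\tilde g-\bar g).
\end{equation}
\item[(iii)] If $u=\infty$ and a table in the family satisfies
$|\delta g_k|\le CN^d/M$, then along a further subsequence it has a profile,
and $\tilde g=\bar g$ holds $\pi$-almost everywhere.
\end{enumerate}
\end{theorem}

\begin{proof}
Since $\sum1/T<\infty$, the variables $\zeta$ and $\zeta'$ tend to zero almost
surely, for all test functions, all integers $\lambda\ge\lambda_0$, and all
the fields $g$ in question. The martingale decomposition of
$\varphi_k(X_k)$ shows in the same way that
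\begin{equation}\label{stat}
 \frac1M\sum_{k=1}^M\mathcal L_k\varphi_k(X_k)\to0 .
\end{equation}
Fix a realization with these properties. By \eqref{krylov},
$|\int_I\pi_\tau(\varphi)\,d\tau|\le C'|I|\,\|\varphi\|_p$ for intervals $I$ and
test functions $\varphi(z)$. Lebesgue differentiation and duality give the
first assertion of (i).

Suppose that $g$, a table or a component of $c$, has a profile $\bar g$ that
does not depend on $\lambda$. We claim that, for every $\tau_0$,
\begin{equation}\label{smooth}
 \lim_{\lambda\to\infty}\lim_{N\to\infty}\frac1M\sum_{k\le k(\tau_0)}
 \lambda G(\varphi_kg_k)(X_k)=\int_{\tau\le\tau_0}\varphi\,\bar g\,d\pi .
\end{equation}
For fixed $\lambda$, the functions $\lambda G(\varphi_{k(\tau)}g_{k(\tau)})$ are
bounded and equicontinuous in $z$, by \eqref{G3}. For each $\tau$ their
Fourier coefficients converge. They therefore converge uniformly in $z$ to
$\lambda(\lambda-\Delta)^{-1}(\varphi\bar g)$. This limit can be approximated in
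$L^1([0,1];C(\T\times S))$ by continuous functions, and all the occupation
measures have time marginal $d\tau$. The inner limit in \eqref{smooth} is
thus its integral against $\pi$. As $\lambda\to\infty$, the integrand tends to
$\varphi\bar g$ in $L^p$ for each $\tau$, with bounded norm. The $L^{p'}$ bound
on $\pi_\tau$ now proves \eqref{smooth}.

If $a$ has a profile, then $\hat F_{k(\tau)}$ converges uniformly. Indeed,
these functions are equicontinuous by \eqref{DF} and Morrey's inequality,
and their Fourier coefficients converge. Fourier coefficients also show
that $c$ has the profile
\[
 \bar c=\nabla\bar F+\mathbf 1_{d=1}\int\bar a\,dz-\kappa_d\bar a .
\]
For the components of $c$, the last term in the bracket of \eqref{avg}
vanishes, by \eqref{cancel}. Write $Ka=c+\kappa a$ in \eqref{Ka}, and let
$N\to\infty$ and then $\lambda\to\infty$. We obtain
\[
 \frac1M\sum_{k=1}^M(\varphi_k\nabla_N\hat F_k)(X_k)
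 \to\int\varphi\,\big[\nabla\bar F+\kappa_d(\tilde a-\bar a)\big]\,d\pi .
\]
Apply this to the derivatives of a test function, and insert it in
\eqref{gen} and \eqref{stat}. Replacing differences of the test function by
derivatives costs $O(N^{-1}\ln N)$. The result is
$\int\mathcal A_v\varphi\,d\pi=0$, which proves (i).

For a table, \eqref{table} shows that the last term in \eqref{avg} sums to
\begin{equation}\label{last}
 \frac{G(0)}{H_N}\cdot\frac{\gamma_N}M\sum_{k=1}^m\varphi_k(X_k)\,\delta g_k(Z_k).
\end{equation}
When $\varphi=\varphi(z)$, this equals $G(0)T^{-1}(\varphi,g_m-g_0)$. The other two
terms in the bracket are bounded by $\|\varphi g\|_\infty$. If $u<\infty$, it
follows that
\[
 |(\varphi,g_m-g_l)|\le Cu\,|m-l|/M+Cu\lambda^{-1/16}+o(1),
\]
uniformly in $l$ and $m$. Since $\lambda$ is arbitrary, the
Arzel\`a--Ascoli argument gives a profile, with convergence uniform in $\tau$.
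Equations \eqref{avg}, \eqref{smooth}, and \eqref{last}, together with
$G(0)/H_N\to1$, give \eqref{stein}. They also give its version for sums up
to $k(\tau_0)$. Taking $\varphi=\varphi(z)$ in that version and multiplying by
$T/H_N$ gives \eqref{evol}.

In case (iii), $(\varphi,g_k)$ changes by $O(1/M)$ in a step, so a profile
again exists. The sum \eqref{last} is $O(G(0)/T)$, which tends to zero
because $G(0)\le H_N$. Then \eqref{avg} and \eqref{smooth} give
$\tilde g=\bar g$.
\end{proof}

Asymptotic balance would give \eqref{balance} without its last term. By
\eqref{evol}, however, the difference $\tilde a-\bar a$ in that term is also
what makes the table evolve. The effect is therefore not peculiar to
running means.

\begin{corollary}\label{nogo}
In case (ii) of Theorem \ref{general}, in the sense of distributions,
\begin{equation}\label{current}
 \kappa_d\,\partial_\tau\Delta\bar F
 =u\,\dv\sum_y\big[\nabla\pi+\pi\,\nabla(U-\bar F)\big].
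\end{equation}
In particular, if $\pi_\tau\propto e^{-U+\bar F_\tau}$ for almost every $\tau$ in an
interval, then $\bar F_\tau$ does not change on that interval.
\end{corollary}

\begin{proof}
Sum the stationary equation for \eqref{balance} over $y$, multiply by $u$,
and use \eqref{evol} and $\dv\bar a=\Delta\bar F$. The bracket in
\eqref{current} vanishes when $\pi_\tau\propto e^{-U+\bar F_\tau}$.
\end{proof}

Thus, for $d\ge2$ and on the time scale $H_N$, no local scheme can change
its estimate of the free energy while sampling the Boltzmann distribution
of its current bias.

\paragraph{Regularity and positivity.}
We need two further facts before turning to running means.

\begin{lemma}\label{elliptic}
Let $v\in L^q$ for all $q<\infty$, and let $\pi\in L^{p'}$ be a probability
density stationary for $v$. Then $\|\pi\|_{C^{3/4}}\le C$ and
$\sum_y\pi\ge1/C$, where $C$ depends only on $d$, $Q$, and a bound on
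$\|v\|_p$. If $v\in C^{1/2}$, there is exactly one such density, $\Pi(v)$. The
map $\Pi:C^{1/2}\to C^{1/2}$ is locally Lipschitz.
\end{lemma}

\begin{proof}
We use standard elliptic theory \cite{GT}. Stationarity reads
\[
 \pi=\mathcal T_v\pi,\qquad
 \mathcal T_v\pi=(1-\Delta)^{-1}\big(\pi+Q^{\mathsf T}\pi-\dv(v\pi)\big).
\]
If $\pi\in L^r$, this gives $\pi\in W^{1,s}$ for $1<s<r$. Repeated Sobolev
embedding gives $\pi\in W^{1,p}\subset C^{3/4}$. The uniform bound follows from
the two inequalities
\[
 \|\pi\|_{W^{1,p}}\le C(1+\|v\|_p)\|\pi\|_\infty,\qquad
 \|\pi\|_\infty\le\epsilon\|\pi\|_{W^{1,p}}+C_\epsilon\|\pi\|_1 .
\]
The marginal $m=\sum_y\pi$ solves $\dv(\nabla m-wm)=0$ for a field $w$ with
$|w|\le\max_y|v|$. Harnack's inequality for drifts in $L^p$, $p>d$
\cite{Tr}, gives $\sup m\le C\inf m$, and hence the lower bound.

Let $v\in C^{1/2}$. By the strong maximum principle and irreducibility, the
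kernel of $\mathcal A_v$ on $C^{2,1/2}$ consists of the constants. Its range
has codimension one, by the Fredholm alternative. A stationary signed
measure is therefore unique up to a factor, and by compactness of the state
space one of them is a probability measure. The operator $\mathcal T_v$ is
compact on $C^{1/2}$ and preserves total mass. Thus $I-\mathcal T_v$ is not
onto and has a nonzero kernel, which must be spanned by the density of that
measure. Consequently $I-\mathcal T_v$ is invertible on the functions of
mass zero. Since $\mathcal T_v$ is affine and continuous in $v$, the map $\Pi$
is locally Lipschitz.
\end{proof}

\begin{lemma}\label{positive}
In the setting of Theorem \ref{general}, let $u=\infty$. There are a constant
$b>0$ and a deterministic subsequence along which, almost surely, every
limit $\pi$ satisfies $\sum_y\pi\ge b$ almost everywhere.
\end{lemma}

\begin{proof}
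If $d=1$, the drift in \eqref{gen} is bounded. By \eqref{stat}, almost every
$\pi_\tau$ is stationary for some drift with the same bound, and Lemma
\ref{elliptic} applies.

Let $d\ge2$, and consider runs of $M'=\lceil\sqrt{H_N}/h\rceil$ steps. For
these runs $u=0$. By Theorem \ref{general} and Lemma \ref{elliptic}, their
limits satisfy $\sum_y\pi\ge b$, where $b$ depends on the scheme only through
the bound on $a$. Hence, for each continuous $\varphi(z)\ge0$,
\[
 \epsilon_N=\sup\ \E\Big(b\int\varphi\,dz-\frac1{M'}\sum_{k=1}^{M'}\varphi(Z_k)\Big)^+\to0 .
\]
Here the supremum is over all local schemes with that bound and all initial
conditions. Indeed, a sequence of schemes violating this would have a
subsequence contradicting the preceding statement.

Now divide the long run into blocks of $M'$ steps. Conditionally on the
past, each block is a run of such a scheme. For every interval
$I\subset[0,1]$, therefore,
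\[
 \E\Big(b|I|\int\varphi\,dz-\int_I\varphi(Z_{k(\tau)})\,d\tau\Big)^+
 \le\epsilon_N+O(M'/M)\to0 .
\]
Pass to a subsequence on which the convergence is almost sure for all
intervals with rational endpoints and a countable dense set of
$\varphi\ge0$.
\end{proof}

\section{Application to Adaptive Integration}
\label{sec:application}

We now let $a_k$ be the running mean and prove Theorem \ref{main}.

We first check that \eqref{flow} is well posed. The function $\theta$ is
entire, $C^{1/2}$ is a Banach algebra, and $\nabla\Delta^{-1}\dv$ is bounded on
it. By Lemma \ref{elliptic}, the right side of \eqref{flow} is locally
Lipschitz. Along the solution $\nu\ge0$, so $|J|\le\|f\|_\infty n$. Since
$n\theta(n)\le1$ and $n|\theta'(n)|\le1$, the drift $v[\nu]$ stays bounded in
$L^p$. Lemma \ref{elliptic} then shows that the solution is global, and that
\begin{equation}\label{growth}
 \|\nu_u\|_{C^{3/4}}\le Cu,\qquad \sum_y\nu_u\ge u/C .
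\end{equation}

To find the trace of $a$, we express the running mean through tables whose
increments are linear. For $s>0$ and a scale $\sigma>0$ to be chosen, let
\[
 \chi_s=(1+s/\sigma)^{-\ell},\qquad
 \eta_s=-a\,\partial_s\chi_s=\frac{\ell a}\sigma\,(1+s/\sigma)^{-\ell-1},
\]
where the index $k$ is suppressed. These are tables, with $0<\chi_s\le1$ and
$|\eta_s|\le\|f\|_\infty/s$. Initially $\chi_s=1$ and $\eta_s=0$. A step adds
$1$ to $\ell$ and $f(X_k)$ to $\ell a$ at the site $Z_k$. At that site, with
the right sides evaluated after the update,
\begin{equation}\label{incr}
 \sigma\,\delta\chi_s=-s\chi_s,\qquad \sigma\,\delta\eta_s=f\chi_s-s\eta_s .
\end{equation}
Moreover, for $0<\epsilon<1$,
\begin{equation}\label{laplace}
 \Big|a-\int_\epsilon^{1/\epsilon}\eta_s\,ds\Big|
 \le\|f\|_\infty\,(1-\chi_\epsilon+\chi_{1/\epsilon}).
\end{equation}
The binomial theorem gives $|\partial_s\chi_s|\le1/s$ and
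$|\partial_s\eta_s|\le2\|f\|_\infty/s^2$. It is therefore enough to take limits
for rational $s$, and these limits commute with the integral in
\eqref{laplace}.

\begin{proof}[Proof of Theorem \ref{main}(a)]
Fix an integer $T\ge1$ and take $\sigma=\gamma_N$. The left side of
\eqref{avg} has expectation $O(\lambda^{-1/16})$. Apply this with $\varphi=1$,
$\lambda=\lambda_0$, and $g$ the indicator of the visited sites. By
\eqref{last}, the expected fraction of sites visited is $O(T/G(0))$, which
tends to zero. Hence $\max_k\|g_k\|_p\to0$ in probability for $g=a$, $c$,
$1-\chi_s$, and $\eta_s$. By \eqref{DF} the bias tends uniformly to zero. By
\eqref{G2}, so does $\lambda G(\varphi g_k)$ for these $g$ and fixed $\lambda$.

Write $g\approx g'$ if
$\max_{m\le M}|h\sum_{k\le m}[\varphi\,(g_k-g'_k)](X_k)|\to0$ in probability for
every smooth $\varphi(z,y)$. Let $N\to\infty$ and then $\lambda\to\infty$ in
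\eqref{avg}. Using \eqref{cancel}, \eqref{last}, and \eqref{incr}, we get
\[
 Ka\approx\kappa_da,\qquad 1-\chi_s\approx s\chi_s,\qquad
 \eta_s\approx f\chi_s-s\eta_s .
\]
Thus $\chi_s\approx(1+s)^{-1}$ and $\eta_s\approx(1+s)^{-2}f$. Letting
$\epsilon\to0$ in \eqref{laplace} gives $a\approx f$, and so
$\nabla_N\hat F\approx\kappa_df$.

Put $v=-(1-\kappa_d)f$. By \eqref{gen}, for every smooth $\varphi$ the process
\[
 \varphi(X_m)-\varphi(X_0)-h\sum_{k<m}\mathcal A_v\varphi(X_k)
\]
differs from a martingale by a term tending uniformly to zero in
probability. The increments of this martingale have conditional variance
$O(h)$. Aldous's criterion and compactness of $\T\times S$ give tightness.
The martingales are bounded in $L^2$, so every limit solves the martingale
problem for $\mathcal A_v$. The coefficients are smooth, and this problem is
well posed \cite{EK}.
\end{proof}

For (b) and (c), it suffices to show that every subsequence has a further
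subsequence that converges almost surely. We may therefore assume
$\sum1/T<\infty$ and apply Theorem \ref{general} to $a$, $\chi_s$, and
$\eta_s$. We show that all limit points are the same. At a limit point where
$a$ has a profile, $\hat\rho_M\to\int_0^1\pi_\tau\,d\tau$ and
$\hat F_M\to\bar F_1$.

\begin{proof}[Proof of Theorem \ref{main}(b)]
Take $\sigma=\gamma_N$. By Theorem \ref{general}(ii), we may assume that all
the tables have profiles. By Theorem \ref{general}(i) and Lemma
\ref{elliptic}, $\pi_\tau$ is bounded in $C^{3/4}$. Put
$\nu(\tau)=u\int_0^\tau\pi_t\,dt$, and define $n$ and $J$ from $\nu(\tau)$ as
before.

Inserting \eqref{incr} in \eqref{stein} gives, $\pi$-almost everywhere,
\[
 -s\tilde\chi_s=\tilde\chi_s-\bar\chi_s,\qquad
 f\tilde\chi_s-s\tilde\eta_s=\tilde\eta_s-\bar\eta_s .
\]
With $r=s/(1+s)$, these relations read
\[
 \tilde\chi_s=(1-r)\bar\chi_s,\qquad
 \tilde\eta_s=(1-r)\bar\eta_s+(1-r)^2f\bar\chi_s .
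\]
Equation \eqref{evol} becomes, for almost every $z$,
\[
 \partial_\tau\bar\chi_s=-r\bar\chi_s\,\partial_\tau n,\qquad
 \partial_\tau\bar\eta_s=-r\bar\eta_s\,\partial_\tau n+(1-r)^2\bar\chi_s\,\partial_\tau J .
\]
The solution is $\bar\chi_s=e^{-rn}$ and $\bar\eta_s=(1-r)^2Je^{-rn}$. In
particular, $1-\tilde\chi_\epsilon+\tilde\chi_{1/\epsilon}\to0$ as $\epsilon\to0$.
Since $dr=(1-r)^2ds$, inequality \eqref{laplace} gives
\[
 \tilde a=\int_0^1e^{-rn}\big[(1-r)J+f\big]\,dr
 =\theta(n)J+\theta'(n)J+\theta(n)f .
\]

For $g=a$, equation \eqref{evol} is now a linear equation for $\bar a$ with
initial value zero. Substitution shows that its solution is
$\bar a=\theta(n)J$. Hence $\bar F_\tau=F[\nu(\tau)]$, and the drift
\eqref{balance} equals $v[\nu(\tau)]$, $\pi$-almost everywhere. This drift is
H\"older continuous, so $\pi_\tau=\Pi(v[\nu(\tau)])$. Uniqueness for
\eqref{flow} gives $\nu(\tau)=\nu_{u\tau}$, and therefore
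$\int_0^1\pi_\tau\,d\tau=\rho_u$ and $\bar F_1=F_u$. If $u=0$, then $\bar a=0$.
Convergence to the profile is uniform in $\tau$, so \eqref{DF} gives
$\max_k\|\hat F_k\|_\infty\to0$.

It remains to let $u\to\infty$ in \eqref{flow}. By \eqref{growth}, in
$C^{3/4}$,
\[
 \theta(n)J=J/n+O(1/u),\qquad \theta(n)f+\theta'(n)J=O(1/u).
\]
The drifts $v[\nu_u]$ and $\nabla F_u-f$ thus differ by $O(1/u)$. They lie,
together with $\nabla F-f$, in a compact subset of $C^{1/2}$, on which $\Pi$ is
Lipschitz. The density $\Pi(\nabla F_u-f)$ is proportional to $e^{-U+F_u}$,
and under it the conditional mean of $f$ given $z$ is $\nabla F$. Hence, in
$C^{1/2}$,
\[
 \frac d{du}(J-n\nabla F)=O(1/u).
\]
It follows that $J/n-\nabla F$ and $\nabla F_u-\nabla F$ are $O(u^{-1}\ln u)$.
Then $\Pi(v[\nu_u])-\rho^*=O(u^{-1}\ln u)$, and integration gives the bound on
$\rho_u$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(c)]
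Pass to the subsequence of Lemma \ref{positive}, and take $\sigma=M/N^d$. By
\eqref{incr}, Theorem \ref{general}(iii) applies to $\chi_s$ and $\eta_s$.
Their traces therefore equal their profiles. Put
\[
 \mu=\int_0^\tau\sum_y\pi_t\,dt\ge b\tau,\qquad j=\int_0^\tau\sum_y\pi_tf\,dt .
\]
Summing \eqref{incr} against test functions of $z$ and passing to the limit
gives
\[
 \partial_\tau\bar\chi_s=-s\bar\chi_s\,\partial_\tau\mu,\qquad
 \partial_\tau\bar\eta_s=\bar\chi_s\,\partial_\tau j-s\bar\eta_s\,\partial_\tau\mu .
\]
Thus $\bar\chi_s=e^{-s\mu}$ and $\bar\eta_s=je^{-s\mu}$. For $\tau>0$ we have
$0<\mu<\infty$ almost everywhere. Letting $\epsilon\to0$ in \eqref{laplace}
shows that $a$ has a profile and that $\tilde a=\bar a=j/\mu$.

The last term of \eqref{balance} now vanishes, and the argument of Earl and
Deem \cite{ED} applies. By Lemma \ref{elliptic}, $\pi_\tau$ is bounded in
$C^{3/4}$, so $j/\mu$ and $\nabla\bar F_\tau$ are H\"older continuous. By
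uniqueness, $\pi_\tau\propto e^{-U+\bar F_\tau}$. Whatever $\bar F_\tau$ may be, the
conditional mean of $f$ under this density is $\nabla F$. Hence
$j=\mu\nabla F$. This gives $\bar F_\tau=F$ for every $\tau>0$, and
$\pi_\tau=\rho^*$ for almost every $\tau$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(d)]
If $T/H_N$ does not tend to infinity, then $d\ge2$ and (b) applies along a
subsequence. If $u=0$, then $F_u=0\ne F$. If $u>0$ and $\rho_u=\rho^*$, then
$n=u$ and $J=u\nabla F$, so $F_u=(1-e^{-u})F\ne F$.
\end{proof}

\section{Discussion}
\label{sec:discussion}

The formulas have a simple interpretation. In two or more dimensions the
sites visited in one relaxation time are a vanishing fraction of the grid,
so they hardly change the bias. The walker, however, is always surrounded
by them, and it responds to the gradient of the bias at its own position.
Least-squares integration returns to the walker the fraction $\kappa_d$ of
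the force that it has just recorded nearby. The walker thereby cancels part
of the instantaneous force, and not only of the mean force.

Later in the run, $n(z)$ plays the role of the mean number of separate
earlier passages through a site near $z$. If this number is Poisson, and
the passages carry exchangeable weights, the present passage has mean
weight $\theta(n)$ in the running average. Accordingly, the instantaneous
force enters \eqref{drift} with the factor $1-\kappa_d\theta(n)$, which rises
from $1-\kappa_d$ to $1$ as the grid fills. For simple random walk in $d\ge3$,
this Poisson picture is that of random interlacements \cite{Sz,Wi}. Our
proof does not use those results. A vanishing self-interaction is also
known to leave a finite effect on the planar self-repelling polymer, where
it changes the diffusivity \cite{CG}.

Histogram reweighting does not repair the error when $1\ll T\ll H_N$. All the
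biases used in such a run tend uniformly to zero, so the instantaneous
weights and the averaged weights recommended in \cite{ED} both tend to one.
The error also reaches the conditional distributions of the hidden state,
on which adaptive integration relies. Suppose that $\rho_0=w(z)e^{-U}$. The
term containing $Q$ then drops out of the stationary equation, so
$\rho_0(\cdot,y)=C_ye^{-(1-\kappa_d)U(\cdot,y)}$ for each $y$. This forces
$\kappa_dU=\ln w(z)-\ln C_y$. The conditional distributions are therefore not
Boltzmann unless $U$ is the sum of a function of $z$ and a function of $y$.

Our results concern a fixed smooth energy, finitely many hidden states,
and periodic order parameters, and they give no rate of convergence in $N$.
The constant $\kappa_d$ was computed for the integration rule \eqref{lsq}.
Weighted integration and kernel smoothing \cite{ELM,QMH} are not covered.
Nor is the Metropolis acceptance probability $\min\{1,e^{-\Delta V}\}$ written
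in \cite{ED}, because \eqref{gen} uses smoothness of the acceptance
probability at $\Delta V=0$.

The conclusion of Earl and Deem on a fixed grid is not in question. In the
continuum limit, however, detailed balance at every step and a bias that
changes negligibly in one relaxation time do not together imply balance.
For the method studied here, the run must also be long compared with $H_N$.
This is no additional condition for one order parameter, and it is a
diverging one for two or more.

\begin{thebibliography}{99}

\bibitem{ED} D.~J. Earl and M.~W. Deem, Markov chains of infinite order and
asymptotic satisfaction of balance: application to the adaptive integration
method, arXiv:physics/0411150.

\bibitem{FSR} M.~Fasnacht, R.~H. Swendsen, and J.~M. Rosenberg, Adaptive
integration method for Monte Carlo simulations, \emph{Phys. Rev. E} 69
(2004), 056704.

\bibitem{BLR} M.~Bena\"im, M.~Ledoux, and O.~Raimond, Self-interacting
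diffusions, \emph{Probab. Theory Related Fields} 122 (2002), 1--41.

\bibitem{DP} E.~Darve and A.~Pohorille, Calculating free energies using
average force, \emph{J. Chem. Phys.} 115 (2001), 9169--9183.

\bibitem{LRS} T.~Leli\`evre, M.~Rousset, and G.~Stoltz, Long-time convergence
of an adaptive biasing force method, \emph{Nonlinearity} 21 (2008),
1155--1181.

\bibitem{AL} H.~Alrachid and T.~Leli\`evre, Long-time convergence of an
adaptive biasing force method: variance reduction by Helmholtz projection,
arXiv:1501.07094.

\bibitem{BBM} M.~Bena\"im, C.-E. Br\'ehier, and P.~Monmarch\'e, Analysis of an
adaptive biasing force method based on self-interacting dynamics,
arXiv:1910.04428.

\bibitem{ELM} V.~Ehrlacher, T.~Leli\`evre, and P.~Monmarch\'e, Adaptive force
biasing algorithms: new convergence results and tensor approximations of
the bias, arXiv:2007.09941.

\bibitem{Henin} J.~H\'enin, Fast and accurate multidimensional free energy
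integration, \emph{J. Chem. Theory Comput.} 17 (2021), 6789--6798.

\bibitem{QMH} K.-L. Quesnel, P.~Monmarch\'e, and J.~H\'enin, Improved free
energy reconstruction from sparse sampling of free-energy gradients,
arXiv:2612.35004.

\bibitem{Zv} A.~K. Zvonkin, A transformation of the phase space of a
diffusion process that removes the drift, \emph{Math. USSR Sb.} 22 (1974),
129--149.

\bibitem{KV} C.~Kipnis and S.~R.~S. Varadhan, Central limit theorem for
additive functionals of reversible Markov processes and applications to
simple exclusions, \emph{Comm. Math. Phys.} 104 (1986), 1--19.

\bibitem{CW} R.~R. Coifman and G.~Weiss, \emph{Analyse harmonique
non-commutative sur certains espaces homog\`enes}, Lecture Notes in Math.
242, Springer, 1971.

\bibitem{GT} D.~Gilbarg and N.~S. Trudinger, \emph{Elliptic Partial
Differential Equations of Second Order}, 2nd ed., Springer, 1983.

\bibitem{Tr} N.~S. Trudinger, Linear elliptic operators with measurable
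coefficients, \emph{Ann. Scuola Norm. Sup. Pisa} 27 (1973), 265--308.

\bibitem{EK} S.~N. Ethier and T.~G. Kurtz, \emph{Markov Processes:
Characterization and Convergence}, Wiley, 1986.

\bibitem{Sz} A.-S. Sznitman, Vacant set of random interlacements and
percolation, \emph{Ann. of Math.} 171 (2010), 2039--2087.

\bibitem{Wi} D.~Windisch, Random walk on a discrete torus and random
interlacements, \emph{Electron. Commun. Probab.} 13 (2008), 140--150.

\bibitem{CG} G.~Cannizzaro and H.~Giles, An invariance principle for the 2d
weakly self-repelling Brownian polymer, arXiv:2403.06730.

\end{thebibliography}

\end{document}
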